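# Pairs, Pentagons and the Optimal Coupling of Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplex random features are the best weight-independent coupling of $d$ positive random features in $\mathbb R^d$. Applications often use several times more. We study the smallest mean squared error (MSE) attainable by *any* coupling of $m$ features as $d\to\infty$ with $m/d\to\alpha$. We prove that the normalised optimum converges and is approached by *clustered* features, which place many copies of one configuration in a frame.

Our main result is a sharp transition. For $\alpha\ge2$, antithetic pairs attain the optimum at all sufficiently small inputs **if and only if $\alpha<5/2$**. From $5/2$ onwards, regular pentagons do better. We also find the first two terms of the optimum as $\alpha\to\infty$. The transition follows from a dimension-free stability inequality for third moments. That inequality also proves Bajnok's conjectured bound of $5d/2$ points for spherical 3-designs of odd size.

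## 1 Introduction

Positive random features (PRFs; Choromanski et al., 2021) linearise the Gaussian and softmax kernels using random vectors $w_1,\dots,w_m\sim\mathcal N(0,I_d)$. For either kernel $K$, the estimator satisfies
$$\frac{\widehat K(x,y)}{K(x,y)}=\frac1m\sum_{i=1}^m e^{w_i^\top(x+y)-a/2},\qquad a=\|x+y\|^2 .$$
It is unbiased whatever the dependence between the $w_i$, so this dependence can be designed to reduce the error.

**Definition 1.1.** A *coupling* is any joint law of $w_1,\dots,w_m$ with $\mathcal N(0,I_d)$ marginals. Its *risk* at $a>0$ is
$$m\sup_{\|x+y\|^2=a}\mathrm{MSE}(\widehat K)/K^2 .$$
We write $V_{m,d}(a)$ for the infimum of the risk over all couplings.

Norms may depend on one another and on the directions, and the coupling may be tuned to $a$.

Reid et al. (2023) considered $m=d$, with independent norms that are also independent of the directions. In this *weight-independent* class they proved that the best directions form a regular simplex (SimRFs). For larger $m$ they stack independent simplices. Another standard choice is to use orthogonal random features (ORFs; Yu et al., 2016) together with their negatives. This leaves the question: *what is the best coupling when $m$ is a constant multiple of $d$, and can antithetic sampling be beaten?*

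Our contributions are the following.

1. Sec. 3 introduces clustered random features and shows that they approach the optimum over all couplings at every ratio $m/d$. It locates the failure of antithetic sampling at $m/d=5/2$ and gives sharp asymptotics for large $m/d$.
2. Sec. 4 proves the inequality behind the transition: unit vectors with frame bound below $5/2$ can have a small third moment only by forming nearly opposite pairs. It also determines the possible sizes of spherical 3-designs, apart from nine points in $\mathbb R^3$.
3. Sec. 5 compares the limiting risks of the mechanisms.

Appendix A contains the remaining proofs.

## 2 Related Work

Rowland et al. (2018) formulated Monte Carlo coupling as multi-marginal transport and studied antithetic and orthogonal samples. Reid et al. (2024) proved that antithetic sampling is optimal for $m=2$ PRFs, and found the best coupling of the norms of two orthogonal features. Munkhoeva et al. (2018) and Belhadji et al. (2024) build features from spherical quadrature rules. None of these works gives a lower bound over all couplings when $m$ is proportional to $d$.

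Optimising directions is an energy problem on the sphere. Cohn and Kumar (2007) proved that the simplex, the cross-polytope and the clusters used below are universally optimal in their own dimensions. Their theorem does not decide which of these should be repeated in a much larger space. Alcala et al. (2026) study related softmax energies for at most $2d$ points. Our main theorem concerns the range above $2d$, where the cross-polytope is no longer available.

Bajnok (1998) constructed spherical 3-designs of odd size from about $5d/2$ points upwards and conjectured that his list of sizes is complete. The best asymptotic lower bound known to us is about $2.39d$ (Boumova et al., 2009, following Boyvalenkov et al., 1999).

Our proofs borrow the two-basis idea of Jennrich's uniqueness argument (Harshman, 1970), restricted invertibility (Spielman and Srivastava, 2012), and the rescaling of Forster (2002). The exact case of our inequality can also be deduced from the splitting theorem of Lovitz and Petrov (2023); see Sec. 4.1. Robust tensor uniqueness results such as that of Bhaskara et al. (2014) lose factors that grow with the number of vectors. We need constants independent of that number.

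## 3 Clustered Random Features

A *cluster* is a finite list of unit vectors, identified with its $n\times n$ Gram matrix $S$. Its *frame bound* is the operator norm $\|S\|$. Put
$$\psi(t)=e^{at}-1-at-\tfrac12a^2t^2,\qquad \Psi(S)=\frac1n\sum_{i,j}\psi(S_{ij}).$$

Write $S=\sum_k\lambda_ke_ke_k^\top$, summing over nonzero eigenvalues. Choose $f_k\in(0,1]$ with $\frac1n\sum_kf_k\le1/\alpha$, and let $M=\lfloor m/n\rfloor$. Let $Q_k$ be the real circulant $M\times M$ projection onto a symmetric set of $r_k\approx f_kM$ nonzero Fourier frequencies, chosen so that its off-diagonal entries are small. Then
$$G=\sum_k\frac{\lambda_kM}{r_k}\,e_ke_k^\top\otimes Q_k\tag{1}$$
is the Gram matrix of $M$ copies of the cluster. The vectors sum to zero, and vectors in different copies are nearly orthogonal. We realise them in $\mathbb R^d$, apply a Haar rotation, and assign independent $\chi_d$ norms. We call the result *clustered random features*. Appendix A.2 specifies the rounding.

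**Theorem 3.1 (Clusters approach the optimum over all couplings).** Fix $a,\alpha>0$, and let $d\to\infty$ with $m/d\to\alpha$. The risk of the clustered features tends to
$$\Psi(S)+\frac{a^2}{2}\Big(\frac1n\sum_k\frac{\lambda_k^2}{f_k}-\alpha\Big).\tag{2}$$
Moreover, $V_{m,d}(a)$ converges to the infimum $V(\alpha,a)$ of (2) over all clusters and admissible $f$.

So coupling the norms, or letting directions depend on them, gives no gain in this limit. Taking $f_k=\lambda_k/\alpha$ gives a simple design rule:
$$\|S\|\le\alpha\quad\Longrightarrow\quad V(\alpha,a)\le\Psi(S).\tag{3}$$

### 3.1 Up to $2d$ Features: Simplices

**Proposition 3.2 (Simplex phases).**

1. For $\alpha\le1$ and all $a$, $V(\alpha,a)=\psi(1)+\frac{a^2}2(1-\alpha)$. A regular simplex with $m$ vertices attains this.
2. For $\alpha=1+1/n$ with $n\in\mathbb N$, and $a\le\log2$, $V(\alpha,a)=\psi(1)+n\psi(-1/n)$. Clusters that are regular simplices with $n+1$ vertices attain this. For $n=1$ the formula holds at every $a$.

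In particular, at $m=d$, SimRFs are asymptotically optimal among all couplings.

### 3.2 Pairs vs Pentagons

The cluster $\{u,-u\}$ has frame bound 2. For every $\alpha\ge2$, the resulting *antithetic features* have limiting risk
$$A(a)=\psi(1)+\psi(-1)=2\cosh a-2-a^2 .$$

**Theorem 3.3 (Antithetic sampling is optimal exactly until $5d/2$).**

1. For each $2\le\alpha<5/2$ there is $a_0(\alpha)>0$ such that
$$V(\alpha,a)=A(a)\qquad\text{for all }0<a\le a_0(\alpha).$$
2. For $\alpha\ge5/2$ and $0<a\le2$, we have $V(\alpha,a)<A(a)$. Clusters that are regular pentagons give this improvement, with risk $(\frac{15}{16}+O(a))A(a)$ as $a\to0$.

For even $d$ and $m=5d/2$, the pentagon mechanism can be implemented directly. Split a random orthonormal basis into $d/2$ planes and put five equally spaced directions in each. Evaluation costs one rotation and $O(d)$ further operations.

### 3.3 Many Features

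Pentagons are the first of a sequence of improvements. At large ratios we determine the best possible rate.

**Theorem 3.4 (Sharp expansion at large ratio).** For every fixed $a>0$, as $\alpha\to\infty$,
$$V(\alpha,a)=\sum_{k\ge4}\frac{a^k}{k!}+\frac{a^4}{24\alpha}+o(1/\alpha).$$
Clusters obtained from generalised quadrangles of order $(q,q^2)$ attain both terms.

Since $A(a)\sim a^4/12$ as $a\to0$, these clusters approach half the antithetic error at small inputs.

## 4 From Third Moments to Pairs: the Theory

For unit vectors $x_1,\dots,x_N$ with Gram matrix $S$, let
$$T=\sum_ix_i^{\otimes3},\qquad\text{so that}\qquad\|T\|^2=\sum_{i,j}S_{ij}^3 .$$
Tensors carry the Euclidean norm. The leading term of $N\Psi(S)$ is $a^3\|T\|^2/6$. Opposite pairs cancel this term, but they double the next one. To prove that they are optimal, we must exclude every other way of making $T$ small.

A *matching* is a set of disjoint pairs of indices. The *gap* of a pair $\{i,j\}$ is $\|x_i+x_j\|^2$. The *total gap* is the sum of the gaps.

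**Theorem 4.1 (Small third moments force pairs).** For every $\theta<5/2$ there is $C_\theta$ with the following property. Any finite list of unit vectors with $\|S\|\le\theta$, in any dimension, has a matching such that
$$\#\{\text{unmatched indices}\}+\text{total gap}\ \le\ C_\theta\|T\|^2 .$$

The regular pentagon has $T=0$ and $\|S\|=5/2$, so the threshold is sharp. The linear dependence on $\|T\|^2$ is what gives an exact equality in Theorem 3.3.

We may assume $2\le\theta<5/2$. Constants below may depend on $\theta$, and both lemmas assume $\|S\|\le\theta$. We repeatedly use
$$\Big\|\sum_ix_i\otimes h_i\Big\|^2\le\theta\sum_i\|h_i\|^2\tag{4}$$
for arbitrary tensors $h_i$. Telescoping $x_i^{\otimes3}-(-x_j)^{\otimes3}$ and applying (4) gives
$$\Big\|\sum_{i\text{ matched}}x_i^{\otimes3}\Big\|\le3\sqrt{\theta E}\tag{5}$$
for a matching of total gap $E$.

**Lemma 4.2 (Finding pairs).** For each $\zeta\in(0,1)$ there is $C_\zeta$ such that, if $\|T\|^2\le N/C_\zeta$, some matching leaves at most $\zeta N$ indices unmatched and has all gaps at most $C_\zeta\|T\|^2/N$.

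Iterating this lemma alone would multiply the error at each round. The next lemma prevents that.

**Lemma 4.3 (Cleaning a matching).** There are $\eta_0>0$ and $C_*\ge1$ with the following property. Suppose a matching has $k$ unmatched indices, total gap $E$, and all gaps at most $\eta\le\eta_0$. After discarding at most $C_*k$ pairs, its total gap is at most
$$C_*\sqrt{E(\|T\|^2+\eta E)} .$$

*Proof of Theorem 4.1.* Set $\zeta=1/(2+4C_*)$ and $C_1=1+36C_\zeta$. Then set
$$C_2=2C_*^2C_1,\qquad \eta=\min\{\eta_0,1/(C_1C_2)\},\qquad C_3=C_1C_2/\eta .$$
Starting with the empty matching, we maintain a matching with all gaps at most $\eta$ and total gap at most $C_2\|T\|^2$.

Suppose it has $k>C_3\|T\|^2$ unmatched indices. By (5), their third moment has squared norm at most $36C_2\|T\|^2$. Lemma 4.2 therefore applies to them. It extends the matching so that at most $\zeta k$ indices are unmatched, all gaps are still at most $\eta$, and the total gap is at most $C_1C_2\|T\|^2$.

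Now apply Lemma 4.3 to the whole configuration. At most $(1+2C_*)\zeta k=k/2$ indices are left unmatched. The total gap is at most
$$C_*\sqrt{2C_1C_2}\,\|T\|^2=C_2\|T\|^2 .$$
The invariant is restored and $k$ has halved. Repeat until $k\le C_3\|T\|^2$. ∎

### 4.1 Application to Spherical Designs

A spherical 3-design is a set of $N$ unit vectors in $\mathbb R^d$ whose moments up to order three are those of the sphere. It has $T=0$ and $\|S\|=N/d$.

Bajnok (1998) constructed 3-designs for all $d\ge2$ when $N$ is even and at least $2d$, or odd and at least $5d/2$, except for $(d,N)=(3,9)$ and $(5,13)$.

**Corollary 4.4 (Sizes of 3-designs).** Every 3-design with $N<5d/2$ is antipodal, so $N$ is even and at least $2d$. There is no 3-design with $(d,N)=(5,13)$. Thus Bajnok's list is complete, except possibly for $(3,9)$.

*Proof.* Theorem 4.1 with $T=0$ gives antipodality. The pairs span $\mathbb R^d$, so $N\ge2d$.

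For $(5,13)$ we use the splitting theorem of Lovitz and Petrov (2023), specialised to cubes. It states the following. If at least two nonzero vectors span a space of dimension $r$, and their cubes span a space of dimension at most $3(r-1)$, then the cubes can be partitioned into two nonempty families whose spans meet only in zero.

Partition the design into minimal nonempty sets $B$ whose cubes sum to zero. Such a set cannot split, and its cubes are dependent. Hence $|B|\ge3r-1$, where $r=\dim\operatorname{span}B$. Also $|B|\le r\|S\|$. (These two bounds give a second proof of antipodality.)

For $\|S\|=13/5$, each $B$ is therefore an opposite pair or five points in a plane. In the second case, regard the points as unit complex numbers. Their first and third power sums vanish, so their elementary symmetric functions satisfy $e_1=e_3=0$. Conjugation gives $e_4=e_2=0$, so they form a regular pentagon.

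Thirteen points must then consist of one pentagon and four pairs. If $\Pi$ projects onto the pentagon's plane, the pairs have frame operator $\frac{13}5I-\frac52\Pi$. This has rank five, which is impossible for four pairs. ∎

## 5 Comparison of RF Mechanisms

The table evaluates limiting risks; it does not report simulations. The Clebsch cluster consists of the 16 vectors in $\{\pm1\}^5/\sqrt5$ with an even number of minus signs.

| Mechanism | Ratio $\alpha$ | Risk as $a\to0$ | Risk at $a=1$ |
|---|---|---|---|
| Independent | any | $a$ | 1.718 |
| Stacked ORFs | integer | $a$ | 1.218 |
| Stacked SimRFs | integer | $a^3/6$ | 0.218 |
| Antithetic | $\ge2$ | $2\cdot a^4/24$ | 0.086 |
| Pentagon | $\ge5/2$ | $1.875\cdot a^4/24$ | 0.083 |
| Clebsch | $\ge16/5$ | $1.664\cdot a^4/24$ | 0.076 |
| Quadrangles | $\to\infty$ | $a^4/24$ | 0.052 |

## 6 Conclusion

When the number of features is proportional to the dimension, optimal coupling reduces to choosing a cluster. Simplices are optimal up to $m=d$. At small inputs, opposite pairs are optimal from $2d$ until exactly $5d/2$, and generalised quadrangles give the sharp behaviour at large ratios.

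The results on risk are asymptotic in $d$, and we have not computed $a_0(\alpha)$. We do not prove that pentagons are optimal at $5/2$. A closed form for $V$ outside the stated ranges remains open, as does the existence of a nine-point 3-design in $\mathbb R^3$.

## A Supplementary Proofs

### A.1 Reduction of the Risk to an Energy

For the Gram matrix $G$ of $m$ unit vectors in $\mathbb R^d$, define
$$\mathcal E(G)=\Psi(G)+\frac{a^2}2\Big(\frac{\operatorname{tr}G^2}{m}-\frac md\Big).$$
The bracket is nonnegative because $G$ has rank at most $d$. Every sum $\sum_{i,j}G_{ij}^k$ is nonnegative by the Schur product theorem.

**Lemma A.1.** Fix $a$ and let $m/d\to\alpha$.

(a) There are such matrices with $\operatorname{tr}G^2=O(m)$ and $\mathcal E(G)\le V_{m,d}(a)+o(1)$.

(b) If $\|G\|=O(1)$ and $\mathbf 1^\top G\mathbf 1=o(m)$, then a Haar rotation of the vectors with independent $\chi_d$ norms has risk $\mathcal E(G)+o(1)$.

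*Proof.* Let $\omega$ be uniform on the unit sphere, and let $y_l$ be the orthonormal polynomials of $\omega_1$. Expand
$$e^{\sqrt a\,rt-a/2}=\sum_{l\ge0}b_l(r)y_l(t).$$
For unit vectors $u,u'$, the addition formula gives $\mathbb E\,y_l(u^\top\omega)y_{l'}(u'^\top\omega)=\delta_{ll'}P_l(u^\top u')$. Here
$$P_l(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\xi\big)^l$$
is the normalised Gegenbauer polynomial, and $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $P_1(t)=t$ and $P_2(t)=(dt^2-1)/(d-1)$. The same formula gives
$$|P_l(t)|\le t^2+\tfrac1{d-1}\quad(l\ge2),\qquad P_l(t)=t^l+O_l\big(\tfrac{|t|}d+\tfrac1{d^2}\big)\quad(l\ge3).\tag{6}$$

Put $c_l=b_l(\sqrt d)$. The variables $\sqrt d\,\omega_1$ are uniformly subgaussian and tend to $\mathcal N(0,1)$. Hence $c_l^2\to a^l/l!$ and $\sum_lc_l^2\to e^a$, so $\sum_l|c_l^2-a^l/l!|\to0$.

For $r\sim\chi_d$, Parseval's identity gives
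$$\mathbb E\sum_l(b_l(r)-c_l)^2=e^{-a}\,\mathbb E\big(e^{\sqrt a\,r\omega_1}-e^{\sqrt{ad}\,\omega_1}\big)^2=O(1/d).\tag{7}$$
The last step uses the mean value theorem and Hölder's inequality, with $\mathbb E(r-\sqrt d)^8=O(1)$ and $\mathbb E\omega_1^8=O(d^{-4})$.

Fix an outcome of a coupling, with norms $r_i$ and direction Gram matrix $G$. Write $\mathbf b_l=(b_l(r_i))_i=c_l\mathbf 1+\Delta_l$ and $\mathbf P_l=(P_l(G_{ij}))\succeq0$. For $x+y=\sqrt a\,\omega$,
$$m\,\mathbb E_\omega(\widehat K/K-1)^2=\frac1m\Big(\sum_i(b_0(r_i)-1)\Big)^2+\frac1m\sum_{l\ge1}\mathbf b_l^\top\mathbf P_l\mathbf b_l .\tag{8}$$
The expectation of (8) is at most the risk, with equality for rotation-invariant couplings. By (7), every coupling has $\mathbb E\sum_l\|\Delta_l\|^2=O(1)$.

(a) Take a nearly optimal coupling, noting that $V_{m,d}\le e^a-1$. By Markov's inequality, some outcome has $\sum_l\|\Delta_l\|^2\le\log d$ and makes (8) at most $V_{m,d}+o(1)$.

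Let $\mu=\operatorname{tr}G^2/m\ge1$. For $l\ge2$, (6) gives $\|\mathbf P_l\|_F=O(\sqrt{m\mu})$. Therefore
$$\Delta_l^\top\mathbf P_l\Delta_l/m=O\big(\sqrt{\mu/m}\,\log d\big).$$
Since $\mathbf 1^\top\mathbf P_2\mathbf 1/m=\frac d{d-1}(\mu-m/d)$, the $l=2$ term of (8) forces $\mu=O(1)$. We may then replace $\mathbf b_l$ by $c_l\mathbf 1$ at cost $o(1)$, for each fixed $l\ge2$.

Cauchy–Schwarz gives $\sum|G_{ij}|=O(m^{3/2})$. So by (6), for fixed $l\ge3$,
$$\frac1m\mathbf 1^\top\mathbf P_l\mathbf 1=\frac1m\sum_{i,j}G_{ij}^l+o(1).\tag{9}$$
Keep the terms $2\le l\le L$ in (8). The omitted part of $\mathcal E(G)$ is at most $\mu\sum_{l>L}a^l/l!$. Letting $L\to\infty$ proves (a).

(b) The first term of (8) has expectation $\operatorname{Var}b_0(r)=O(1/d)$. The norms $\|\mathbf P_l\|$ are bounded uniformly in $l\ge1$, by the hypothesis on $G$ and the row sums in (6). So all the $\Delta_l$ can be dropped at total cost $o(1)$. The $l=1$ term is $o(1)$ by assumption. The other terms give $\mathcal E(G)+o(1)$ by (9) and the convergence of $(c_l^2)$ in $\ell^1$. ∎

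### A.2 Proof of Theorem 3.1 (Clusters Approach the Optimum)

Choose even integers $r_k=(f_k-o(1))M<M$ with $\sum_kr_k\le d-n$. Select $r_k/2$ pairs of conjugate non-real characters uniformly at random. Hoeffding's inequality for sampling without replacement, with a union bound, shows that some selection makes all off-diagonal entries of every $Q_k$ be $o(1)$.

The diagonal of $Q_k$ is $r_k/M$, and $Q_k\mathbf 1=0$. Hence (1) consists of exact copies of $S$, with entries $o(1)$ between different copies, and $G\mathbf 1=0$. Add $m-nM<n$ further orthonormal vectors, orthogonal to all the others.

Now $\|G\|=O(1)$ and $\operatorname{tr}G^2/m\to\frac1n\sum_k\lambda_k^2/f_k$. Since $\psi(t)=O(|t|^3)$, entries between different copies contribute $o(1)$ to $\Psi(G)$. Lemma A.1(b) gives (2), and hence $\limsup V_{m,d}\le V$.

Conversely, regard the matrix in Lemma A.1(a) as a cluster, and take every $f_k=\min\{1,m/(\alpha d)\}$. This choice is admissible, and (2) equals $\mathcal E(G)+o(1)$. So $V\le\liminf V_{m,d}$. ∎

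### A.3 Proof of Proposition 3.2 (Simplex Phases)

The upper bounds follow from Lemma A.1(b) and (3). For the lower bounds, use Lemma A.1(a). With $\varphi(t)=e^{at}-1-at\ge0$, we have
$$\mathcal E(G)=\varphi(1)-\frac{a^2m}{2d}+\frac1m\sum_{i\ne j}\varphi(G_{ij}).$$
Dropping the last sum proves part 1.

The function $\varphi(t)/t^2$ is increasing. So the last term is at least $\varphi(-1)(m/d-1)$, which proves the case $n=1$ for all $a$.

For general $n$ we use the kernel of $G$, as in Bukh and Cox (2020). Let $Q$ project onto an $(m-d)$-dimensional subspace of it, and put $p_i=Q_{ii}$. Then
$$-\sum_{i\ne j}G_{ij}Q_{ij}=\sum_ip_i,\qquad\sum_{j\ne i}Q_{ij}^2=p_i(1-p_i).$$
Since $|Q_{ij}|\le\sqrt{p_ip_j}$, the AM–GM inequality gives $\sum_{i\ne j}|Q_{ij}|^k\le\sum_ip_i^{k-1}(1-p_i)$ for $k\ge2$.

For $|z|\le1$, minimising over $t$ shows $\varphi(t)\ge-atz-h(z)$, where
$$h(z)=z+(1-z)\log(1-z)=\sum_{k\ge2}\frac{z^k}{k(k-1)} .$$
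Set $b=(n+1)(1-e^{-a/n})$, which is at most 1 for $a\le\log2$. Taking $z=bQ_{ij}$ yields
$$\sum_{i\ne j}\varphi(G_{ij})\ge\sum_i\ell(p_i),\qquad \ell(p)=abp-\frac{1-p}{p}\,h(bp).$$
The Taylor coefficients of $\ell$ of degree at least two are nonnegative, so $\ell$ is convex on $[0,1]$. The mean of the $p_i$ tends to $1/(n+1)$, and $\ell(1/(n+1))=n\varphi(-1/n)$. Jensen's inequality finishes the proof. ∎

### A.4 Proof of Lemma 4.2 (Finding Pairs)

We use two standard facts.

- **Restricted invertibility** (Spielman and Srivastava, 2012). If a nonzero matrix $Y$ has $n$ columns and $0<t<1$, then some $\lfloor t^2\|Y\|_F^2/\|Y\|^2\rfloor$ of its columns have Gram matrix $\succeq(1-t)^2(\|Y\|_F^2/n)I$.
- **Eckart–Young.** If $Y$ has $p$ singular values at least $\sqrt c$, then the squared distances of its columns from any subspace $Z$ sum to at least $c(p-\dim Z)$.

Define $\kappa>0$ by $6\kappa=\frac5{2\theta}-1$, and put $\varepsilon^2=\|T\|^2/N$.

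**Claim.** *If $\varepsilon$ is below a constant depending on $\theta$, then at least $\kappa N$ indices $i$ have a partner $j$ with $\|x_i+x_j\|\le C\varepsilon$.*

Taking many mutually orthogonal copies of the configuration preserves $\theta$ and $\varepsilon$. So we may assume that $N$ is large.

**Step 1: a first basis.** Restricted invertibility gives a set $B_1$ with $|B_1|\ge(1/\theta-\kappa)N$ and Gram matrix $\succeq c_1I$, for a constant $c_1>0$. Let $(\xi_i)_{i\in B_1}$ be the dual basis in its span, so that $\sum\xi_i\xi_i^\top\preceq I/c_1$. Put $A_{ij}=\xi_i^\top x_j$. Contracting $T$ with $\xi_i$ gives
$$T(\xi_i,\cdot,\cdot)=x_i\otimes x_i+\sum_{j\notin B_1}A_{ij}\,x_j\otimes x_j .\tag{10}$$
Write $e_i$ for the norm of (10). Then $\sum_ie_i^2\le\varepsilon^2N/c_1$ and $\sum_jA_{ij}^2\le\theta/c_1$.

**Step 2: a second basis.** Let $X'$ have columns $x_j$ for $j\notin B_1$. Let $Z_0$ be spanned by its left singular vectors with singular values above $s$. Contracting (10) with $x_i$ shows
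$$\operatorname{dist}(x_i,Z_0)\le e_i+s\sqrt{\theta/c_1}\qquad(i\in B_1).$$
For a small constant $s$ and small $\varepsilon$, Eckart–Young gives $\dim Z_0\ge|B_1|-\kappa N$.

Let the rows of $Y$ be the corresponding right singular vectors. Then $\|Y\|=1$, $\|Y\|_F^2=\dim Z_0$, and $\|X'z\|\ge s\|Yz\|$ for all $z$. Applying restricted invertibility to $Y$ gives a set $B_2$, disjoint from $B_1$, with $|B_2|\ge(1/\theta-3\kappa)N$. The vectors $(x_j)_{j\in B_2}$ have Gram matrix $\succeq c_2I$, for a constant $c_2>0$.

**Step 3: project away the other vectors.** Let $R$ be the set of remaining indices. Let $y_j$ be the projection of $x_j$ onto the orthogonal complement of $\operatorname{span}\{x_l:l\in R\}$. Projecting the first factor of (10) gives
$$\Big\|y_i\otimes x_i+\sum_{j\in B_2}A_{ij}\,y_j\otimes x_j\Big\|\le e_i .\tag{11}$$

Fix $\gamma\in(0,1/2)$ with $4\gamma^2\le c_1\kappa$. Call $i\in B_1$ *long* if $\|y_i\|\ge2\gamma$. For long $i$, let $\Gamma_i$ consist of those $j\in B_2$ for which $y_j\ne0$ and the lines through $y_i$ and $y_j$ meet at an angle of at most $\gamma$.

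Project the first factor of (11) onto $y_i^\perp$. The lower bound on the Gram matrix of $B_2$ gives
$$c_2\sin^2\gamma\sum_{j\in B_2\setminus\Gamma_i}A_{ij}^2\|y_j\|^2\le e_i^2 .$$
By (4), the terms outside $\Gamma_i$ can therefore be deleted from (11) at cost $Ce_i$. Contracting the first factor with $y_i/\|y_i\|^2$ then yields
$$\operatorname{dist}\big(x_i,\operatorname{span}\{x_j:j\in\Gamma_i\}\big)\le Ce_i .\tag{12}$$

**Step 4: count dimensions.** Let $H$ be the set of long indices with $|\Gamma_i|\le1$. Among the other long indices, choose a maximal family whose lines $\mathbb Ry_i$ have pairwise angles greater than $2\gamma$. Their sets $\Gamma_i$ are disjoint and have at least two elements each. So this family has at most $|B_2|/2$ members.

Let $Z$ be spanned by the $y_i$ from this family and from $H$. Every $y_i$ with $i\in B_1$ is within $2\gamma$ of $Z$.

The projection of Step 3 is the identity on a subspace of $\operatorname{span}\{x_i:i\in B_1\}$ of dimension at least $|B_1|-|R|$. So the matrix $(y_i)_{i\in B_1}$ has that many singular values at least $\sqrt{c_1}$. By Eckart–Young,
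$$|H|+\tfrac12|B_2|\ \ge\ \dim Z\ \ge\ |B_1|-|R|-\kappa N .$$
Substituting $|R|=N-|B_1|-|B_2|$, we obtain
$$|H|\ \ge\ 2|B_1|+\tfrac12|B_2|-N-\kappa N\ \ge\ \tfrac32\kappa N .$$
This is where the threshold $5/2=2+\frac12$ enters.

**Step 5: determine the sign.** By Markov's inequality, all but $\kappa N/4$ indices have $e_i\le C\varepsilon$. For these indices in $H$, (12) gives $j\ne i$ with $\|x_i-x_j\|\le C\varepsilon$ or $\|x_i+x_j\|\le C\varepsilon$.

Recall that $\sum_lS_{il}^2\le\theta$. In the first case, for small $\varepsilon$,
$$T(x_i,x_i,x_i)\ge1+S_{ij}^3-(\theta-1-S_{ij}^2)\ge1 .$$
By (4) and duality, $\sum_iT(x_i,x_i,x_i)^2\le\theta\|T\|^2$. So the first case occurs for at most $\theta\varepsilon^2N\le\kappa N/4$ indices. This proves the Claim.

**Iteration.** Partners are unique, since two off-diagonal entries of modulus at least $0.9$ would give $\sum_lS_{il}^2>5/2$. Remove the pairs supplied by the Claim. At least a fraction $\kappa$ of the points disappears, and by (5) the norm of the third moment grows by at most a constant factor.

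Repeat while more than $\zeta N$ points remain. There are at most $\lceil\kappa^{-1}\log(1/\zeta)\rceil$ rounds. In each round, the current value of $\varepsilon$ is at most the original one times a constant depending on $\zeta$ and $\theta$. The lemma follows. ∎

### A.5 Proof of Lemma 4.3 (Cleaning a Matching)

Write the matched pair $p$ as $h_p\pm u_p$. Then $\|u_p\|^2=1-\|h_p\|^2$, its gap is $4\|h_p\|^2$, and
$$\sum_p(u_pu_p^\top+h_ph_p^\top)\preceq\tfrac\theta2I .\tag{13}$$
Choose $\eta_0\le1$ so small that $\beta=\theta/(2-\eta_0/2)<5/4$. The normalised vectors $u_p/\|u_p\|$ then have frame bound at most $\beta$. Let $F$ be the span of the $k$ unmatched vectors.

**Step 1: remove $F$ while keeping a frame bound.** We construct a symmetric matrix $0\preceq L\preceq I$ with three properties:

- $L$ vanishes on $F$;
- $\operatorname{rank}(I-L)\le Ck$;
- the nonzero vectors $Lu_p$, once normalised, have frame bound at most $5/4$.

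For $\tau>0$, maximise
$$\tfrac54\log\det D-\sum_p\log(u_p^\top Du_p+\tau)$$
over $0\prec D\preceq I$ on $F^\perp$, with $D$ extended by zero on $F$. A maximiser exists because the objective tends to $-\infty$ as $\det D\to0$.

Let $\Lambda$ be the gradient at the maximiser. All negative semidefinite directions are feasible, and so is $I-D$. Hence $\Lambda\succeq0$ and $\Lambda(I-D)=0$. With $L=D^{1/2}$, this says that on $F^\perp$
$$\sum_p\frac{(Lu_p)(Lu_p)^\top}{\|Lu_p\|^2+\tau}=\tfrac54I-\Lambda\preceq\tfrac54I .\tag{14}$$

Let $\Pi$ project onto $\ker(I-L)$. Let $W$ be the sum of the eigenspaces of $L$ with eigenvalues in $(0,1)$. The matrix $\Lambda$ vanishes on $W$. Taking the trace of (14) on $W$, and using $\|\Pi u_p\|\le\|Lu_p\|\le\|u_p\|$, gives
$$\tfrac54\dim W=\sum_p\frac{\|Lu_p\|^2-\|\Pi u_p\|^2}{\|Lu_p\|^2+\tau}\le\sum_p\Big(1-\frac{\|\Pi u_p\|^2}{\|u_p\|^2}\Big)\le\beta(\dim W+k).$$
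Thus $\operatorname{rank}(I-L)\le Ck$, uniformly in $\tau$. A subsequential limit of $L$ as $\tau\to0$ has all three properties.

Discard the pairs with $\|Lu_p\|^2<\|u_p\|^2/2$. Each such $u_p$ has at least half of its squared length in the range of $I-L$. So at most $2\beta\operatorname{rank}(I-L)\le Ck$ pairs are discarded.

**Step 2: two tensor estimates.** Let $z_p$ be unit vectors with frame bound at most $5/4$, and let $g_p$ be arbitrary vectors. For $t_{pq}=z_p^\top z_q$ we have $\sum_{q\ne p}t_{pq}^2\le1/4$. We also have $|t_{pq}|\le1/4$ for $p\ne q$, from the $2\times2$ principal submatrices. The first bound gives
$$\Big\|\sum_pz_p\otimes z_p\otimes g_p\Big\|^2=\sum_{p,q}t_{pq}^2\,g_p^\top g_q\ge\tfrac34\sum_p\|g_p\|^2 .\tag{15}$$

Write $[z,g]=z\otimes z\otimes g+z\otimes g\otimes z+g\otimes z\otimes z$. Expanding,
$$\tfrac13\Big\|\sum_p[z_p,g_p]\Big\|^2=\sum_{p,q}\Big(t_{pq}^2\,g_p^\top g_q+2t_{pq}(z_p^\top g_q)(z_q^\top g_p)\Big).$$
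The second summand is nonnegative when $p=q$. By Cauchy–Schwarz, its off-diagonal sum has modulus at most $2\cdot\frac14\cdot\frac54\sum\|g_p\|^2$. Since $\frac34-\frac58=\frac18$,
$$\Big\|\sum_p[z_p,g_p]\Big\|^2\ge\tfrac38\sum_p\|g_p\|^2 .\tag{16}$$

**Step 3: bound the gaps.** All sums in this step run over the original matching. Pair $p$ contributes $2[u_p,h_p]+2h_p^{\otimes3}$ to $T$. By (13),
$$\Big\|\sum_ph_p^{\otimes3}\Big\|^2\le\tfrac\theta2\sum_p\|h_p\|^4\le\eta E .$$
Put $J=\|T\|^2+\eta E$. Apply $L^{\otimes3}$ to $T$, which annihilates the unmatched vectors. Use (16) with $z_p=Lu_p/\|Lu_p\|$ and $g_p=\|Lu_p\|^2Lh_p$, omitting the terms with $Lu_p=0$. This gives $\sum_p\|Lu_p\|^4\|Lh_p\|^2\le CJ$. By Cauchy–Schwarz,
$$\sum_p\|Lu_p\|^2\|Lh_p\|^2\le C\sqrt{JE}.$$

Now apply $L\otimes L\otimes I$ to $T$. By (13) and the last display, each of
$$\sum_pLu_p\otimes Lh_p\otimes u_p\qquad\text{and}\qquad\sum_pLh_p\otimes Lu_p\otimes u_p$$
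has squared norm at most $C\sqrt{JE}$. Applying (15) to the remaining term $\sum_pLu_p\otimes Lu_p\otimes h_p$ gives
$$\sum_p\|Lu_p\|^4\|h_p\|^2\le C(J+\sqrt{JE}).$$

Retained pairs have $\|Lu_p\|^2\ge3/8$. Their total gap is therefore at most
$$\min\{E,\ C(J+\sqrt{JE})\}\le C_*\sqrt{JE}.\qquad∎$$

### A.6 Proof of Theorem 3.3 (Antithetic Sampling Is Optimal Exactly Until $5d/2$)

**Part 1.** The upper bound is (3). For the lower bound, fix $\alpha<\theta_1<\theta<5/2$ and assume $a\le1$.

*Bounded frames.* Suppose $S$ is $N\times N$ with $\|S\|\le\theta$, and take the matching of Theorem 4.1. A pair of gap $g$ has inner product $-(1-g/2)$. For even $k\ge4$, the inequality $(1-g/2)^k\ge1-kg/2$ gives
$$\sum_{i,j}S_{ij}^k\ge2N-kC_\theta\|T\|^2 .$$
For odd $k$ the sum is nonnegative, and for $k=3$ it equals $\|T\|^2$. Summing the Taylor series of $\psi$,
$$\sum_{i,j}\psi(S_{ij})\ge NA(a)+\|T\|^2\Big(\frac{a^3}6-C_\theta\,a(\sinh a-a)\Big)\ge NA(a)\tag{17}$$
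for all $a$ below a constant depending only on $\theta$.

*General frames.* Let $G$ be as in Lemma A.1(a), with frame operator eigenvalues $\lambda_1,\dots,\lambda_d$. Put
$$U=\operatorname{tr}G^2-m^2/d=\sum_j(\lambda_j-m/d)^2 .$$
Let $D$ be the positive part of $G-\theta_1I$, and let $G_0=G-D$. Since $m/d\to\alpha<\theta_1$, we have $\operatorname{tr}D\le CU$ for large $d$.

Delete from $G_0$ the at most $CU$ indices with $D_{ii}>\theta-\theta_1$. Then reset the remaining diagonal entries to 1. The result is a Gram matrix $S$ of $N\ge m-CU$ unit vectors, with $\|S\|\le\theta$.

As $G\succeq G_0\succeq0$, the Schur product theorem gives $\sum G_{ij}^k\ge\sum(G_0)_{ij}^k$. For $k\ge3$, each deletion changes the latter sum by at most $2\theta_1$. Resetting the diagonal changes it by at most $k\operatorname{tr}D$. Thus
$$\sum_{i,j}G_{ij}^k\ge\sum_{i,j}S_{ij}^k-CkU .$$
Combining this with (17) and $A(a)\le a^3$, we get
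$$m\,\mathcal E(G)\ge mA(a)+\big(\tfrac12a^2-Ca^3\big)U\ge mA(a)$$
for $a\le a_0(\alpha)$. Hence $V(\alpha,a)\ge A(a)$.

**Part 2.** The regular pentagon $S$ has frame bound $5/2$ and zero third moment. So
$$\Psi(S)-A(a)=-\sum_{k\ge4}\frac{(-a)^k}{k!}\,\delta_k,\qquad \delta_k=1-2\cos^k\tfrac\pi5-2\big(-\cos\tfrac{2\pi}5\big)^k .$$
Here $\delta_4=1/8$, $\delta_5=5/16$, $\delta_6=7/16$, and $7/16\le\delta_k\le1$ for $k\ge6$.

For $a\le2$, the series alternates. Its terms are nonincreasing in modulus, and strictly decreasing from the second onwards. Hence $\Psi(S)<A(a)$, and (3) applies. The difference is $-a^4/192+O(a^5)$, while $A(a)=a^4/12+O(a^6)$. ∎

### A.7 Proof of Theorem 3.4 (Sharp Expansion at Large Ratio)

Put $\chi(t)=\psi(t)-a^3t^3/6$. Taylor's theorem gives
$$\chi(t)\ge e^{-a|t|}a^4t^4/24 .\tag{18}$$

**Upper bound.** For each prime power $q$ there is a tight frame of $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$ with the following inner products. Each vector has inner product $-1/q$ with $q^3+q$ others, and $1/q^2$ with the remaining $q^4$. This is the embedding of a generalised quadrangle of order $(q,q^2)$ (Cameron et al., 1978; see also Cohn and Kumar, 2007).

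Its frame bound is $(q+1)^2/q$. The cubes of the entries in each row of its Gram matrix sum to $1-(q^3+q)/q^3+q^{-2}=0$. Therefore
$$\Psi(S)=\chi(1)+(q^3+q)\chi(-1/q)+q^4\chi(1/q^2)=\chi(1)+\frac{a^4}{24q}+O(q^{-2}).$$
Choose a prime $q=(1-o(1))\alpha$ with $q\le\alpha-3$, and apply (3).

**Lower bound.** By Lemma A.1(a), choose $G$ with $m/d\le\alpha+1$ and $\mathcal E(G)\le V(\alpha,a)+\alpha^{-2}$. We have
$$\mathcal E(G)-\chi(1)=\frac{a^2}2\Big(\frac{\operatorname{tr}G^2}m-\frac md\Big)+\frac{a^3}{6m}\sum_{i,j}G_{ij}^3+\frac1m\sum_{i\ne j}\chi(G_{ij}).$$
All three terms are nonnegative, so each is $O(1/\alpha)$ by the upper bound. Together with (18), this gives
$$\frac1m\sum_{i\ne j}G_{ij}^2\le\alpha+O(1),\qquad\frac1m\sum_{i\ne j}|G_{ij}|^3\ge1-O(1/\alpha),\qquad\frac1m\sum_{i\ne j}G_{ij}^4=O(1/\alpha).$$

By the third estimate, entries of modulus above $\alpha^{-1/2}$ contribute $O(\alpha^{-1/2})$ to the middle sum. Cauchy–Schwarz on the remaining entries gives
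$$\frac1m\sum_{i\ne j,\ |G_{ij}|\le\alpha^{-1/2}}G_{ij}^4\ge\frac{1-o(1)}\alpha .$$
Applying (18) to these entries yields $\mathcal E(G)\ge\chi(1)+(1-o(1))a^4/(24\alpha)$. ∎
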